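\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{prop}{Property}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Stretched-exponential convergence of free-knot Bernstein approximation for controllable, strictly feasible linear-quadratic problems with polytopic constraints}
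\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the constraints of an optimal control problem are placed on the coefficients of Bernstein polynomials, they hold at every instant. Slow convergence is usually accepted in exchange, especially if the optimal control is discontinuous.

This paper shows that the exchange is unnecessary for controllable linear time-invariant systems with a convex quadratic (possibly linear) running cost, a bounded polytope of state and input constraints, convex end point constraints, and a strictly feasible trajectory. We use $K$ Bernstein polynomials of order $N$, joined at free knots. Every feasible point of the resulting nonlinear program satisfies the dynamics and the constraints exactly. For large $K$ and $N$, its global minimum exceeds the optimal cost by at most $C\exp(-c\min\{K^{1/(2n_x+2)},N\})$, where $n_x$ is the number of states. Nothing is assumed about the solution: singular arcs, state constraints of any order, linearly dependent active constraints and infinitely many switchings are all allowed. The proof rests on a return lemma, which shows that the extremals of a penalized problem consist, up to accuracy $\eps$, of only $O(\log^{2n_x}(1/\eps))$ arcs. For knots prescribed in advance, an example shows that the rate can be no better than algebraic.
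\end{abstract}

\section{Introduction}

A direct method replaces an optimal control problem by a nonlinear program (NLP). One would like the NLP to be small for a given accuracy, and its solution to respect the constraints at all times. Cichella, Kaminer, Walton, Hovakimyan and Pascoal \cite{source} proposed Bernstein polynomials as a way to meet the second requirement and to handle discontinuous controls, and they accepted slow convergence in return. They also observed that the accurate methods for nonsmooth problems must know or estimate the discontinuities, which is difficult when there are many of them and their number is unknown. The consistency theorems in \cite{source}, and in the recent \cite{costate}, assume that the discrete solutions converge and give no rate for the optimal cost.

A natural remedy is to join several polynomials and let the NLP place the knots. This idea appears in pseudospectral knotting \cite{knotting} and in mesh refinement for bang-bang and singular problems \cite{agamawi,pager}. Bernstein bounds are combined with orthogonal collocation in \cite{allamaa}. The works closest to ours are \cite{maclin} and \cite{vila}. MacLin et al.\ \cite{maclin} introduce composite Bernstein transcriptions with movable knots. They prove an approximation error of order $1/(K^2N)$ for twice differentiable functions, and consistency for twice differentiable controls. Vila, Kerrigan and Bruce \cite{vila} show that movable knots can make the Bernstein bounds tight, and they observe fast convergence numerically. The transcription studied below is of the same type. Our contribution is its analysis.

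The obstacle to such an analysis is that little is known about the solution. Error estimates for direct methods typically require coercivity, together with smoothness or conditions on the active constraints \cite{dontchev,hager}. Finiteness of the number of arcs is classical for strictly convex linear-quadratic problems with input constraints only \cite{brunovsky}. It fails for slightly more general problems. A singular cost can produce infinitely many switchings \cite{fuller,zelikin}, a state constraint of order three can produce infinitely many contacts \cite{robbins}, and with two inputs the switching sequence can be chaotic \cite{chaos}. The cost of suppressing chattering is estimated in \cite{caponigro}, under assumptions on the optimal control. To our knowledge, no direct method has been shown to converge faster than algebraically on linear-quadratic problems with general state constraints, unless the structure of the solution is assumed.

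The present article proves such a result. The dynamics are linear, time-invariant and controllable, the running cost is convex and quadratic, and the path constraints define a bounded polytope. We show that any trajectory with clearance $\eps$ can be replaced by one made of
\[
K=O\big(\log^{2n_x+2}(1/\eps)\big)\quad\text{Bernstein polynomials of order}\quad N=O\big(\log(1/\eps)\big).
\]
The new trajectory has the same end points, all its control points satisfy the constraints, and its cost is larger by at most $\eps$. Suppose in addition that the problem is strictly feasible, with convex end point constraints and a locally Lipschitz end point cost. Then the global minimum of the NLP with $M$ control points has error $O(\exp(-cM^{1/(2n_x+3)}))$, for a suitable split of $M$ into $K$ and $N$. The exponent depends only on the number of states.

The proof does not classify junctions. Its model is Thom's lemma \cite{bcr}: if a polynomial and all its derivatives have the same signs at two points, then it does not change sign between them. We find an analogue for the optimality system of a penalized problem. If finitely many affine functions of the state and costate have nearly the same values, in the relative sense, at two nearby times, then there is essentially no switching between these times. The relative tolerance does not depend on the penalty parameter. Counting arcs then reduces to counting the faces of a hyperplane arrangement.

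Section~\ref{sec:notation} collects notation and facts about Bernstein polynomials. Sections~\ref{sec:problem} and~\ref{sec:nlp} state the control problem and the NLP. Section~\ref{sec:main} derives the main results from an approximation theorem for the penalized problem. That problem is analysed in Sections~\ref{sec:optimality} and~\ref{sec:arcs}. Examples are given in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}.

\section{Notation and mathematical background}\label{sec:notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $\langle\cdot,\cdot\rangle$ for the Hermitian inner product. Inequalities between vectors and the positive part $(\cdot)_+$ are taken componentwise, and $\one$ is the vector of ones. The letters $C$ and $c$ denote positive constants that depend only on the data of the control problem and may change from line to line.

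For a polynomial $q(p)=\sum_l q_lp^l$ with scalar, vector or matrix coefficients, and for $\Lambda>0$, let $|q|_\Lambda=\sum_l\|q_l\|\Lambda^l$. If the degree and the size of the coefficient arrays are bounded, then scaling and equivalence of norms give
\begin{equation}\label{eq:norms}
\max_{|\xi|\le\Lambda}\|q(\ii\xi)\|\le |q|_\Lambda\le C\max_{|\xi|\le\Lambda}\|q(\ii\xi)\| .
\end{equation}

\subsection{Bernstein polynomials}

A polynomial $y$ of degree at most $N$ on an interval $[t_0,t_0+\tau]$ can be written as
\[
y(t_0+\tau t)=\sum_{j=0}^N\bar y_j\,b_{j,N}(t),\qquad b_{j,N}(t)=\binom Nj t^j(1-t)^{N-j},\qquad t\in[0,1].
\]
The $\bar y_j$ are its \emph{control points} of order $N$ on that interval. The following two properties are standard \cite{farouki}.

\begin{prop}[Convex combinations]\label{prop:hull}
The values of $y$, its control points of any higher order, and its control points on any subinterval are convex combinations of $\bar y_0,\dots,\bar y_N$. Products of scalar polynomials with nonnegative control points have nonnegative control points.
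\end{prop}

\begin{prop}[Bounded degree]\label{prop:degree}
If $y$ has degree at most $d$, then its control points of any order $N\ge d$ on an interval $J$ have norm at most $C_d\max_J\|y\|$. The constant $C_d$ does not depend on $J$ or $N$.
\end{prop}

The next lemma is a weak form of the classical one-circle theorem of root isolation \cite{krandick}. A related statement for monotone polynomials is given in \cite{vila}.

\begin{lem}\label{lem:roots}
Let $q$ be a real polynomial, none of whose complex roots has its real part in the interior of an interval $J$. Then the control points of $q$ on $J$ are all nonnegative or all nonpositive.
\end{lem}

\begin{pf}
Up to a constant, $q$ is a product of factors $t-\alpha$ and $(t-\alpha)^2+\beta^2$, with $\alpha$ outside the interior of $J$. One of $\pm(t-\alpha)$ has nonnegative control points on $J$, and hence so does $(t-\alpha)^2+\beta^2$. Now apply Property~\ref{prop:hull}.
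\end{pf}

\section{Problem formulation}\label{sec:problem}

We write $y=(x,u)\in\IR^{n_x}\times\IR^{n_u}$, and we call $y(t)$ a \emph{trajectory} if it satisfies Equation~\eqref{eq:dyn} below. The running cost is
\[
F(y)=\tfrac12\|Wy\|^2+f^\top y ,
\]
where the matrix $W$ is arbitrary and may be zero.

\begin{prob}[Problem $P$]
Among absolutely continuous $x$ and measurable $u$ on $[0,1]$, minimize
\[
I(y)=E(x(0),x(1))+\int_0^1F(y(t))\,dt
\]
subject to
\begin{align}
&\dot x(t)=Ax(t)+Bu(t)\quad\text{a.e.},\label{eq:dyn}\\
&(x(0),x(1))\in\cE,\\
&Gy(t)\le g\quad\text{a.e.},
\end{align}
where $g\in\IR^{n_h}$. The optimal value is denoted by $V$.
\end{prob}

\begin{asm}\label{asm:system}
The pair $(A,B)$ is controllable, and $Z=\{y:Gy\le g\}$ is nonempty and bounded.
\end{asm}

\begin{asm}\label{asm:slater}
The set $\cE$ is closed and convex, and $E$ is locally Lipschitz. There are $\gamma>0$ and a feasible trajectory $y^S$ with $Gy^S(t)\le g-\gamma\one$ a.e.
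\end{asm}

The rows of $G$ may describe state, input or mixed constraints, and no rank condition is placed on them. The matrix $B$ may have zero columns. Convex piecewise linear costs, such as fuel costs, can therefore be included through bounded auxiliary inputs.

\section{Free-knot Bernstein approximation of Problem $P$}\label{sec:nlp}

We divide $[0,1]$ into $K$ consecutive segments of lengths $\tau_1,\dots,\tau_K$. On segment $k$, the pair $(x,u)$ is the polynomial with control points $\bar y^k_j=(\bar x^k_j,\bar u^k_j)$, $j=0,\dots,N$.

\begin{prob}[Problem $P_{K,N}$]
Among lengths $\tau_k\ge0$ with $\sum_k\tau_k=1$ and control points $\bar y_j^k$, minimize
\[
E(\bar x_0^1,\bar x_N^K)+\sum_{k=1}^K\tau_k\int_0^1F\Big(\sum_{j=0}^N\bar y^k_jb_{j,N}(t)\Big)dt
\]
subject to
\begin{align}
&j(\bar x_j^k-\bar x_{j-1}^k)+(N-j)(\bar x_{j+1}^k-\bar x_j^k)=\tau_k(A\bar x_j^k+B\bar u_j^k)\quad\text{for all }j,k,\label{eq:ddyn}\\
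&\bar x_N^k=\bar x_0^{k+1}\quad\text{for }k<K,\qquad(\bar x_0^1,\bar x_N^K)\in\cE,\\
&G\bar y_j^k\le g\quad\text{for all }j,k.
\end{align}
Terms of \eqref{eq:ddyn} with a zero factor are omitted. The optimal value is denoted by $V_{K,N}$.
\end{prob}

\begin{rem}\label{rem:safe}
No constraint is relaxed. The left side of Equation~\eqref{eq:ddyn} is the $j$th control point, of order $N$, of the derivative with respect to normalized time. Hence the dynamics hold identically. By Property~\ref{prop:hull}, so do the path constraints. Every feasible point of Problem $P_{K,N}$ is thus a feasible trajectory of Problem $P$ with the same cost, and $V\le V_{K,N}$.

The value $V_{K,N}$ does not increase with $K$ or $N$. The feasible set is compact, so the minimum is attained whenever that set is nonempty. For fixed lengths and convex $E$, the problem is convex.
\end{rem}

\section{Feasibility and rate of convergence of Problem $P_{K,N}$}\label{sec:main}

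A substitution $u=\Phi x+u'$ preserves the form of both problems and acts linearly on the control points. By pole placement, we may and do assume that \emph{$A$ is nilpotent}. A polynomial input of degree $d$ then generates a polynomial state of degree at most $d+n_x$.

For $0<\eps\le1/2$, set
\[
L=\log(1/\eps),\qquad\rho=\eps^8,\qquad g_\eps=g-\eps\one .
\]
Let $y^\circ=(x^\circ,u^\circ)$ be a trajectory with \emph{clearance} $\eps$, that is, with $Gy^\circ\le g_\eps$ a.e. The following auxiliary problem is used only in the proofs.

\begin{prob}[Problem $P_\rho$]
Among trajectories with $u\in L^2$, $x(0)=x^\circ(0)$ and $x(1)=x^\circ(1)$, minimize
\[
\int_0^1\Big(F(y)+\frac\rho2\|u\|^2+\frac1{2\rho}\|(Gy-g_\eps)_+\|^2\Big)dt .
\]
\end{prob}

This functional is continuous and strongly convex in $u$, so it has a unique minimizer $y_\rho=(x_\rho,u_\rho)$. Since $Z$ is nonempty and bounded, $Gy\le0$ implies $y=0$, and therefore $\|y\|\le C(1+\|(Gy-g_\eps)_+\|)$ for all $y$. Comparing $y_\rho$ with $y^\circ$ and using $F(y)\ge-\|f\|\|y\|$, we obtain
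\begin{equation}\label{eq:apriori}
\int_0^1F(y_\rho)\le\int_0^1F(y^\circ)+C\rho,\qquad
\|(Gy_\rho-g_\eps)_+\|_{L^2}\le C\eps^4,\qquad\|y_\rho\|_{L^2}\le C .
\end{equation}

The two main results follow. They rely on Theorem~\ref{thm:approx}, which is proved independently in Section~\ref{sec:arcs}.

\begin{thm}[Feasibility with few segments]\label{thm:few}
Let Assumption~\ref{asm:system} hold. There is a constant $C$, depending only on $A,B,G,g$ and $F$, with the following property. For every $\eps\in(0,1/2]$ and every trajectory $y^\circ$ with clearance $\eps$, there is a trajectory $y^\sharp$ made of
\[
K\le C\log^{2n_x+2}(1/\eps)\quad\text{polynomial segments of order}\quad N\le C\log(1/\eps)
\]
that has the same initial and final states as $y^\circ$, has all its control points in $Z$, and satisfies $\int_0^1F(y^\sharp)\le\int_0^1F(y^\circ)+\eps$.
\end{thm}

\begin{pf}
Decreasing $\eps$ weakens the hypothesis and strengthens the cost bound, so we may assume that $\eps$ is small. We (1) approximate $y_\rho$, (2) isolate the segments on which the constraints fail, (3) modify the input there, and (4) check the control points and the cost.

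\textbf{Step (1).} By Theorem~\ref{thm:approx}, there is a piecewise polynomial $v$, with at most $CL^{2n_x+1}$ pieces of degree at most $CL$, such that $\|v-u_\rho\|_{L^2}\le\eps^4$. Let $y_v=(x_v,v)$ be the trajectory that starts at $x^\circ(0)$. Its pieces have degree at most $N$, for some $N$ with $2n_x\le N\le CL$. Since $\|x_v-x_\rho\|_\infty\le C\eps^4$, Equation~\eqref{eq:apriori} gives
\begin{equation}\label{eq:yv}
\int_0^1F(y_v)\le\int_0^1F(y^\circ)+C\eps^4,\qquad
\|(Gy_v-g_\eps)_+\|_{L^2}\le C\eps^4,\qquad\|y_v\|_{L^2}\le C .
\end{equation}
In particular, $\|x_v(t)-x_v(t')\|\le C|t-t'|^{1/2}$.

\textbf{Step (2).} On each piece, consider the components of $g_\eps+\eps^2\one-Gy_v$ that do not vanish identically. Cut the piece at the real parts of their roots. This leaves at most $CL^{2n_x+2}$ segments. Call a segment \emph{good} if the control points of $y_v$ on it satisfy $G\bar y_j\le g_\eps+\eps^2\one$, and \emph{bad} otherwise.

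By Lemma~\ref{lem:roots}, some component of $Gy_v-g_\eps$ is at least $\eps^2$ throughout a bad segment. By Equation~\eqref{eq:yv}, the bad segments have total length at most $C\eps^4$.

\textbf{Step (3).} For each bad segment, choose a time $t^*$ inside a good segment and within $C\eps^4$ of all its points. Replace $v$ on the bad segment by the constant $v(t^*)$, which is bounded because $y_v(t^*)\in Z$. By the Cauchy--Schwarz inequality, the input changes by at most $C\eps^2$ in $L^1$. Hence the state changes by at most $C\eps^2$ uniformly, and it misses $x^\circ(1)$ by at most $C\eps^2$.

By controllability, this miss can be removed by adding an input $u_c(t)=B^\top e^{A^\top(1-t)}z$ with $\|z\|\le C\eps^2$. This input is a polynomial of degree less than $n_x$. Let $y^\sharp$ be the resulting trajectory.

\textbf{Step (4).} On a good segment, $y^\sharp-y_v$ is a trajectory with input $u_c$. It is therefore a polynomial of degree at most $2n_x$, and its norm is at most $C\eps^2$. On a bad segment, $y^\sharp-y_v(t^*)$ is also a polynomial of degree at most $2n_x$, and its norm is at most $C\eps^2$ by the H\"older bound of Step (1). By Property~\ref{prop:degree}, all control points of $y^\sharp$ satisfy
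\[
G\bar y_j\le g_\eps+C\eps^2\one\le g .
\]

On good segments, $F(y^\sharp)\le F(y_v)+C\eps^2$. Over the union of the bad segments, the integral of $F(y^\sharp)$ is at most $C\eps^4$, and that of $F(y_v)\ge-\|f\|\|y_v\|$ is at least $-C\eps^2$. With Equation~\eqref{eq:yv}, this gives $\int_0^1F(y^\sharp)\le\int_0^1F(y^\circ)+C\eps^2$, which suffices for small $\eps$.
\end{pf}

\begin{thm}[Rate of convergence]\label{thm:rate}
Let Assumptions~\ref{asm:system} and~\ref{asm:slater} hold. For all sufficiently large $K$ and $N$, Problem $P_{K,N}$ has a solution, and
\[
0\le V_{K,N}-V\le C\exp\big(-c\min\{K^{1/(2n_x+2)},N\}\big).
\]
In particular, if $K=N^{2n_x+2}$ and $M=K(N+1)$ is the number of control points, then
\[
0\le V_{K,N}-V\le C\exp\big(-cM^{1/(2n_x+3)}\big).
\]
\end{thm}

\begin{pf}
Let $\eps=\exp(-c\min\{K^{1/(2n_x+2)},N\})$, with $c$ so small that the two bounds of Theorem~\ref{thm:few} do not exceed $K$ and $N$. For large $K$ and $N$ we have $\eps\le\min\{\gamma,1/2\}$. Take a feasible trajectory $y$ with $I(y)\le V+\eps$, and set
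\[
y^\circ=(1-\eps/\gamma)\,y+(\eps/\gamma)\,y^S .
\]
This trajectory is feasible and has clearance $\eps$. Since $Z$ is bounded, $I(y^\circ)\le V+C\eps$. Theorem~\ref{thm:few} and Remark~\ref{rem:safe} complete the proof.
\end{pf}

\begin{cor}\label{cor:traj}
In the setting of Theorem~\ref{thm:rate}, suppose that $E$ is convex, that $x(0)$ is fixed, and that $F$ is strictly convex in $u$. Then the solution $y^*$ of Problem $P$ and any solution $y_{K,N}$ of Problem $P_{K,N}$ satisfy
\[
\|x_{K,N}-x^*\|_\infty+\|u_{K,N}-u^*\|_{L^2}\le C\exp\big(-c\min\{K^{1/(2n_x+2)},N\}\big).
\]
\end{cor}

\begin{pf}
A solution $y^*$ exists by weak compactness and convexity. Let $\Delta y=y_{K,N}-y^*$. For $0<\alpha<1$,
\[
V\le I(y^*+\alpha\Delta y)\le(1-\alpha)V+\alpha V_{K,N}-\tfrac12\alpha(1-\alpha)\|W\Delta y\|_{L^2}^2 .
\]
Letting $\alpha\to0$ gives $\|W\Delta y\|_{L^2}^2\le2(V_{K,N}-V)$. Strict convexity in $u$ implies $\|\Delta u\|\le C(\|W\Delta y\|+\|\Delta x\|)$ pointwise. The claim now follows from Gronwall's inequality.
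\end{pf}

\section{Optimality conditions of Problem $P_\rho$}\label{sec:optimality}

In this section and the next, Assumption~\ref{asm:system} is in force, and we drop the subscript of $y_\rho$. Constants do not depend on $\eps$ or $y^\circ$, nor on the weights introduced below.

\subsection{First order conditions}

Define the multiplier and the slack by
\[
\mu=\rho^{-1}(Gy-g_\eps)_+,\qquad s=(g_\eps-Gy)_+ ,
\]
and let $Q=W^\top W+\rho\,\mathrm{diag}(0,I_{n_u})$. The cost of Problem $P_\rho$ is continuously differentiable on $L^2$, and the end point map is onto. The multiplier rule therefore yields a costate $\lambda$ such that
\begin{gather}
\dot x=Ax+Bu,\qquad
\begin{bmatrix}\dot\lambda+A^\top\lambda\\ B^\top\lambda\end{bmatrix}+Qy+f+G^\top\mu=0,\qquad
s=g_\eps-Gy+\rho\mu,\label{eq:linear}\\
s\ge0,\qquad\mu\ge0,\qquad s^\top\mu=0.\label{eq:compl}
\end{gather}

Let $X=(x,\lambda,1)\in\IR^n$, where $n=2n_x+1$. We regard $f$ and $g_\eps$ as multiples of the last coordinate of $X$, so that \eqref{eq:linear} is linear. The input block of $Q$ satisfies $Q_{uu}\succeq\rho I$, and so $u$ can be expressed linearly through $X$ and $\mu$. This gives
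\begin{equation}\label{eq:lcs}
\dot X=\cA X+\cB\mu,\qquad s=\cC X+\cD\mu,\qquad\cD=\rho I+G_uQ_{uu}^{-1}G_u^\top\succeq\rho I ,
\end{equation}
where $G_u$ is the input block of $G$. All these matrices have norm at most $\rho^{-C}$, and the last rows of $\cA$ and $\cB$ vanish.

\begin{lem}\label{lem:bounds}
The functions $X,u,s,\mu$ are Lipschitz on $[0,1]$. Their norms are bounded by a number $\Omega=\rho^{-C}\ge1$.
\end{lem}

\begin{pf}
By Equations~\eqref{eq:apriori} and~\eqref{eq:linear}, $\|x\|_\infty\le C$, and both $\dot\lambda+A^\top\lambda$ and $B^\top\lambda$ have $L^2$ norm at most $C\rho^{-1/2}$. Controllability gives $\|\lambda\|_\infty\le C\rho^{-1/2}$. For almost every $t$, the value $u(t)$ minimizes the integrand of Problem $P_\rho$ plus $\lambda^\top Bu$. This function is $\rho$-strongly convex in $u$. Its gradient is $C/\rho$-Lipschitz in $(x,\lambda)$ and has norm at most $C/\rho$ at the origin. Hence $u$ is a Lipschitz function of $(x,\lambda)$ and $\|u\|\le C\rho^{-2}\|X\|$. The remaining claims follow from \eqref{eq:linear} and the definitions of $s$ and $\mu$.
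\end{pf}

\begin{rem}
For fixed $\rho$, Equations~\eqref{eq:compl} and~\eqref{eq:lcs} form a linear complementarity system of a kind known to switch only finitely often \cite{shenpang}. We need a count that grows only like a power of $\log(1/\rho)$, although the matrices grow like powers of $1/\rho$.
\end{rem}

\subsection{Associated linear systems}

Let $\kappa$ be a diagonal matrix with nonnegative entries. Replacing \eqref{eq:compl} by $\mu=\kappa(Gy-g_\eps)$ turns \eqref{eq:linear} into a linear equation $\dot X=H(\kappa)X$. The next lemma says that its fast modes stay away from the imaginary axis, uniformly in $\kappa$ and $\rho$. The use of the Cauchy--Binet formula to obtain uniformity in the weights is familiar from weighted least squares \cite{bental}.

\begin{lem}\label{lem:sector}
There are $R\ge1$ and $\theta\in(0,\pi/4)$, independent of $\kappa$ and $\rho$, such that every eigenvalue $p$ of $H(\kappa)$ with $|p|\ge R$ makes an angle greater than $\theta$ with the imaginary axis.
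\end{lem}

\begin{pf}
An eigenvector for $p\ne0$ has last coordinate zero. The associated solution of \eqref{eq:linear} has $y=\Pi(p)u$, where
\[
\Pi(p)=\begin{bmatrix}(pI-A)^{-1}B\\ I\end{bmatrix}.
\]
Here $u\ne0$, since otherwise $x=0$, $\mu=0$ and $\lambda=0$. Multiplying the second equation of \eqref{eq:linear} by $\Pi(-p)^\top$ eliminates $\lambda$, and we obtain
\[
\det\big(\Pi(-p)^\top(Q+G^\top\kappa G)\Pi(p)\big)=0 .
\]

Stack $W$, $[0\ \ I]$ and $G$ into one matrix $U$. Then $Q+G^\top\kappa G=U^\top\mathrm{diag}(I,\rho I,\kappa)U$. By the Cauchy--Binet formula, the determinant equals
\[
\sum_\beta k_\beta\,\Delta_\beta(-p)\Delta_\beta(p),\qquad k_\beta\ge0,
\]
where the $\Delta_\beta$ are the maximal minors of $U\Pi(p)$. These are real polynomials in $1/p$ that do not depend on $\kappa$ or $\rho$. The rows $[0\ \ I]$ contribute $\Delta_\beta=1$ with $k_\beta=\rho^{n_u}>0$.

For each nonzero minor, there are an integer $j\ge0$ and a number $c_\beta>0$ such that
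\[
\Delta_\beta(-p)\Delta_\beta(p)=c_\beta(-p^2)^{-j}\big(1+O(1/|p|)\big).
\]
All these finitely many products have positive real part when $|p|$ is large and the angle between $p$ and the imaginary axis is small. The determinant cannot vanish there.
\end{pf}

Next we pass to weighted scattering variables, a standard device for monotone relations \cite{minty}. For $w\in(0,\infty)^{n_h}$, identified with a diagonal matrix, let
\[
a=w^{-1/2}s+w^{1/2}\mu,\qquad b=w^{-1/2}s-w^{1/2}\mu .
\]
For complex vectors $s,\mu$ and every $w$,
\begin{equation}\label{eq:scatter}
\|a\|^2-\|b\|^2=4\re\langle s,\mu\rangle .
\end{equation}
Since $w^{1/2}a=\cC X+(\cD+w)\mu$, Equation~\eqref{eq:lcs} takes the form
\begin{equation}\label{eq:io}
\dot X=H_wX+B_wa,\qquad b=C_wX+D_wa,
\end{equation}
with $H_w=H((\rho I+w)^{-1})$ and $C_w=2w^{1/2}(\cD+w)^{-1}\cC$. Its transfer function is
\[
S_w(p)=C_w(pI-H_w)^{-1}B_w+D_w .
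\]
Define
\[
\mathcal M(p,w)=\begin{bmatrix}pI-\cA&-\cB\\ \cC&\cD+w\end{bmatrix},\qquad
d_w(p)=\det\mathcal M(p,w)=\det(\cD+w)\det(pI-H_w).
\]

\begin{lem}\label{lem:transfer}
For all weights $w$, real $\xi$ and $\Lambda>0$, the following hold.
\begin{enumerate}
\item[(i)] If $d_w(\ii\xi)\ne0$, then $\|S_w(\ii\xi)\|\le1$.
\item[(ii)] If $w\le w'\le2w$, then $|d_{w'}|_\Lambda\le C|d_w|_\Lambda$.
\item[(iii)] $|d_w|_\Lambda\ge\rho^{n_h}\Lambda^n$. If $|\xi|\ge2R$, then $|d_w(\ii\xi)|\ge c|d_w|_{|\xi|}$.
\end{enumerate}
\end{lem}

\begin{pf}
(i) The last row of $H_w$ vanishes, so $\xi\neq0$. Consider a solution of \eqref{eq:io} in which all variables are constant vectors times $e^{\ii\xi t}$. The last coordinate of $X$ is zero, so \eqref{eq:linear} holds without $f$ and $g_\eps$. Hence
\[
\langle s,\mu\rangle=\rho\|\mu\|^2+\langle y,Qy\rangle+\langle x,\ii\xi\lambda\rangle+\langle\ii\xi x,\lambda\rangle=\rho\|\mu\|^2+\langle y,Qy\rangle\ge0 .
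\]
Now use Equation~\eqref{eq:scatter}.

(ii) Since $\mu=\frac12w^{-1/2}(a-b)$, the lower right block of $\mathcal M^{-1}$ is $\frac12w^{-1/2}(I-S_w)w^{-1/2}$. Therefore
\[
d_{w'}=d_w\det\big(I+\tfrac12w^{-1}(w'-w)(I-S_w)\big).
\]
By (i), $|d_{w'}|\le2^{n_h}|d_w|$ on the imaginary axis, and Equation~\eqref{eq:norms} applies.

(iii) The leading coefficient of $d_w$ is $\det(\cD+w)\ge\rho^{n_h}$. If $|\xi|\ge2R$, then Lemma~\ref{lem:sector} gives $|\ii\xi-\zeta|\ge c(|\xi|+|\zeta|)$ for every root $\zeta$ of $d_w$. Take the product over the roots, and note that $|d_w|_{|\xi|}\le\det(\cD+w)\prod_\zeta(|\xi|+|\zeta|)$.
\end{pf}

\subsection{Test functionals}

For $Y\in\IR^n$, let $\nu(p,w;Y)$ consist of the last $n_h$ components of $\mathrm{adj}(\mathcal M(p,w))(Y,0)$. Block elimination gives
\begin{equation}\label{eq:numerator}
d_w(p)\,C_w(pI-H_w)^{-1}Y=-2w^{1/2}\nu(p,w;Y).
\end{equation}
Each component of $\nu$ is a polynomial of degree less than $n$ in $p$ and of degree at most one in each $w_j$. Writing $w^\beta=\prod_{j\in\beta}w_j$, we have
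\begin{equation}\label{eq:phi}
\nu_i(p,w;Y)=\sum_{l=0}^{n-1}\ \sum_{\beta\subset\{1,\dots,n_h\}}\varphi_{i,l,\beta}(Y)\,p^lw^\beta .
\end{equation}
We call the linear maps $\varphi_{i,l,\beta}$ the \emph{test functionals}. They do not depend on $w$, their number does not depend on $\rho$, and their norms are at most $\rho^{-C}$. The next lemma bounds every monomial of \eqref{eq:phi} separately, for all weights and all time scales.

\begin{lem}\label{lem:monomial}
Let $J\subset[0,1]$ be a closed interval of length $1/\Lambda$, and let $t\in J$. For all weights $w$ and all $i,l,\beta$,
\[
w_i^{1/2}w^\beta\Lambda^l\,|\varphi_{i,l,\beta}(X(t))|\le C\,|d_w|_\Lambda\int_J\|a\| .
\]
\end{lem}

\begin{pf}
The Appendix shows that, for all weights,
\begin{equation}\label{eq:observe}
\big|w^{1/2}\nu(\cdot,w;X(t))\big|_\Lambda\le C\,|d_w|_\Lambda\int_J\|a\| .
\end{equation}
Apply this with the weights $w_j'=z_jw_j$, where $z\in[1,2]^{n_h}$. Since $s,\mu\ge0$, changing $w$ to $w'$ increases $\|a\|$ by a factor of at most $\sqrt2$. By Lemma~\ref{lem:transfer}(ii),
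\[
w_i^{1/2}\Lambda^l\,\Big|\sum_\beta\varphi_{i,l,\beta}(X(t))\,w^\beta z^\beta\Big|\le C\,|d_w|_\Lambda\int_J\|a\|\qquad\text{for all }z\in[1,2]^{n_h}.
\]
The coefficients of a multiaffine polynomial are bounded by a constant times its maximum modulus on $[1,2]^{n_h}$. This proves the claim.
\end{pf}

\section{Arcs and approximation of the solution of Problem $P_\rho$}\label{sec:arcs}

On an interval $J$, the sum $\sum_i\int_Js_i\int_J\mu_i$ vanishes exactly when, for each $i$, one of $s_i$ and $\mu_i$ vanishes throughout $J$. It thus measures the amount of switching on $J$.

The idea of the next lemma is easiest to see when $X$ takes the same value at both ends of a short interval. The solution can then be continued periodically. By Lemma~\ref{lem:transfer}(i), every nonzero frequency contributes a nonnegative amount to $\int_Js^\top\mu=0$. The contribution of the zero frequency is a positive multiple of the sum above, which must therefore vanish. The lemma shows that an approximate return is enough, if it is measured by the test functionals in the relative sense.

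\begin{lem}[Return lemma]\label{lem:return}
There is $\delta\in(0,1)$, independent of $\rho$, with the following property. Let $0<\sigma\le1$, and set
\[
\eta=\delta\sigma\rho^{n_h}\big(\sigma/(2\Omega)\big)^{n_h+1}.
\]
Suppose that $0<t_2-t_1\le1/(4R)$ and that every test functional $\varphi$ satisfies
\begin{equation}\label{eq:return}
|\varphi(X(t_2))-\varphi(X(t_1))|\le\delta\,|\varphi(X(t_1))|+\eta .
\end{equation}
Then
\[
\sum_{i=1}^{n_h}\int_{t_1}^{t_2}s_i\int_{t_1}^{t_2}\mu_i\le C\sigma\Omega .
\]
\end{lem}

\begin{pf}
Translate time so that $[t_1,t_2]=[0,T]$, and let $\Delta X=X(T)-X(0)$. Extend $s$ and $\mu$ from $[0,T)$ periodically. For $\xi\in(2\pi/T)\IZ$, write $\hat s(\xi)=\int_0^Ts(t)e^{-\ii\xi t}dt$, and likewise for the other variables. The constants in this proof do not depend on $\delta$, $\sigma$ or $T$.

We (1) introduce a correlation of $s$ and $\mu$, (2) choose weights for each frequency band, (3) bound the effect of $\Delta X$ on that band, and (4) sum over the bands.

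\textbf{Step (1).} Let $k_h(\tau)=(4\pi h^2)^{-1/2}e^{-\tau^2/(4h^2)}$, and define
\[
\Gamma(h)=\int_\IR k_h(\tau)\int_0^Ts(t)^\top\mu(t+\tau)\,dt\,d\tau\ge0,\qquad
\Theta=\sup_{0<h\le T}\frac{\Gamma(h)}h .
\]
By \eqref{eq:compl}, we may replace $\mu(t+\tau)$ by $\mu(t+\tau)-\mu(t)$ in the inner integral. The periodic extension of $\mu$ has bounded variation over a period, so that integral is $O(|\tau|)$. Hence $\Theta<\infty$.

Since $k_h\ge c/h$ on $[-h,h]$, every interval $J\subset\IR$ of length $h\le T$ satisfies
\begin{equation}\label{eq:arc}
\sum_i\int_Js_i\int_J\mu_i\le Ch\,\Gamma(h)\le C\Theta h^2 .
\end{equation}

Let $q(\xi)=\re\langle\hat s(\xi),\hat\mu(\xi)\rangle$. This sequence is absolutely summable. By Parseval's identity and \eqref{eq:compl}, its sum is zero. Therefore
\[
\Gamma(h)=\frac1T\sum_\xi e^{-h^2\xi^2}q(\xi)=-\frac1T\sum_\xi\big(1-e^{-h^2\xi^2}\big)q(\xi).
\]
Let $\Lambda$ range over the numbers $2^j/T$ with $j\ge0$, so that $\Lambda\ge4R$. Fix a smooth function $\psi\ge0$, supported in $\{1/2\le|\xi|\le2\}$, with $\sum_{j\ge0}\psi(2^{-j}\xi)=1$ for $|\xi|\ge1$. Then $\Gamma=\sum_\Lambda\Gamma_\Lambda$, where
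\[
\Gamma_\Lambda(h)=-\frac1T\sum_\xi\psi(\xi/\Lambda)\big(1-e^{-h^2\xi^2}\big)q(\xi).
\]

\textbf{Step (2).} Fix $\Lambda$, and let $\omega(t)=(1+\Lambda\,\mathrm{dist}(t,T\IZ))^{-3}$. Define
\[
m_i^s=\int_0^T\omega s_i+\frac\sigma\Lambda,\qquad
m_i^\mu=\int_0^T\omega\mu_i+\frac\sigma\Lambda,\qquad
w_i=\frac{m_i^s}{m_i^\mu},\qquad
m^2=\sum_im_i^sm_i^\mu .
\]
In this band, $a$ and $b$ are formed with these weights. Since $\int_0^T\omega\le1/\Lambda$ and $\int_0^T\omega a_i\le2(m_i^sm_i^\mu)^{1/2}$, we have
\begin{equation}\label{eq:weights}
w_i\le\frac{2\Omega}\sigma,\qquad m\ge\frac\sigma\Lambda,\qquad
\int_0^T\omega\|b\|\le\int_0^T\omega\|a\|\le Cm .
\end{equation}

On $[-T/2,T/2]$ we have $\omega\le C\sum_{j\ge0}8^{-j}1_{J_j}$, where $J_j$ is the interval centred at $0$ of length $\min\{2^j/\Lambda,T\}$. Applying \eqref{eq:arc} to the larger of $J_j$ and $J_{j'}$ gives
\begin{equation}\label{eq:m}
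m^2\le\frac{C\Theta}{\Lambda^2}\sum_{j,j'\ge0}8^{-j-j'}4^{\max\{j,j'\}}+\frac{C\sigma\Omega}{\Lambda^2}\le\frac{C(\Theta+\sigma\Omega)}{\Lambda^2}.
\end{equation}

\textbf{Step (3).} For real $\xi$ with $\Lambda/2\le|\xi|\le2\Lambda$, let
\[
e(\xi)=C_w(\ii\xi I-H_w)^{-1}\Delta X=-\frac{2w^{1/2}\nu(\ii\xi,w;\Delta X)}{d_w(\ii\xi)} .
\]
Taking Fourier coefficients in \eqref{eq:io} gives $(\ii\xi I-H_w)\hat X=B_w\hat a-\Delta X$, and hence $\hat b+e=S_w\hat a$. By Equation~\eqref{eq:scatter} and Lemma~\ref{lem:transfer}(i),
\begin{equation}\label{eq:q}
4q=\|\hat a\|^2-\|\hat b\|^2\ge\|\hat b+e\|^2-\|\hat b\|^2\ge2\re\langle\hat b,e\rangle .
\end{equation}

To bound $e$, expand its numerator as in \eqref{eq:phi} and apply \eqref{eq:return} to each term. Lemma~\ref{lem:monomial}, with $J=[0,1/\Lambda]$ and $t=0$, gives
\begin{align*}
\big|w^{1/2}\nu(\cdot,w;\Delta X)\big|_\Lambda
&\le C\delta\,|d_w|_\Lambda\int_0^{1/\Lambda}\|a\|+C\eta\,(2\Omega/\sigma)^{n_h+1}\Lambda^{n-1}\\
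&\le C\delta\,|d_w|_\Lambda\,(m+\sigma/\Lambda)\ \le\ C\delta\,m\,|d_w|_\Lambda .
\end{align*}
The second line uses \eqref{eq:weights}, the definition of $\eta$ and Lemma~\ref{lem:transfer}(iii). By the same lemma, $|d_w(\ii\xi)|\ge c|d_w|_\Lambda$ on the band. There, the $j$th derivative of a polynomial $\pi$ of degree at most $n$ is bounded by $C\Lambda^{-j}|\pi|_\Lambda$. The quotient rule now gives
\begin{equation}\label{eq:symbol}
\|e^{(j)}(\xi)\|\le C\delta\,m\,\Lambda^{-j},\qquad j=0,1,2,3 .
\end{equation}

\textbf{Step (4).} Let $\chi$ be the inverse Fourier transform on $\IR$ of $\psi(\xi/\Lambda)(1-e^{-h^2\xi^2})e(\xi)$. On the band, the $j$th derivative of the middle factor is at most $C\min\{1,h^2\Lambda^2\}\Lambda^{-j}$ for $j\le3$. Equation~\eqref{eq:symbol} and three integrations by parts give
\[
\|\chi(t)\|\le C\delta\,m\min\{1,h^2\Lambda^2\}\,\Lambda\,(1+\Lambda|t|)^{-3}.
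\]
Since $\Lambda T\ge1$, the periodization $\chi_T(t)=\sum_{j\in\IZ}\chi(t+jT)$ satisfies the same bound with $\omega(t)$ in place of the last factor. By \eqref{eq:q}, Poisson summation, \eqref{eq:weights} and \eqref{eq:m},
\[
\Gamma_\Lambda(h)\le\frac12\Big|\int_0^T\langle b,\chi_T\rangle\,dt\Big|
\le C\delta\min\{1,h^2\Lambda^2\}\,\Lambda m^2
\le C\delta\,(\Theta+\sigma\Omega)\min\{\Lambda^{-1},h^2\Lambda\}.
\]
The sum of the last factor over the dyadic values of $\Lambda$ is at most $Ch$. Hence
\[
\Theta\le C\delta\,(\Theta+\sigma\Omega).
\]
Choose $\delta$ with $C\delta\le1/2$. Since $\Theta$ is finite, it follows that $\Theta\le\sigma\Omega$. Equation~\eqref{eq:arc} with $J=[0,T]$ completes the proof.
\end{pf}

\begin{thm}[Number of arcs]\label{thm:arcs}
Let Assumption~\ref{asm:system} hold, and let $r\ge1$. There is a partition of $[0,1]$ into at most $C_rL^{2n_x}$ intervals $J$ on each of which the solution of Problem $P_\rho$ satisfies
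\[
\min\Big\{\int_Js_i,\ \int_J\mu_i\Big\}\le C\rho^r,\qquad i=1,\dots,n_h .
\]
Here $C_r$ depends only on $r$ and the problem data.
\end{thm}

\begin{pf}
Take $\sigma=\rho^{2r}/\Omega$ in Lemma~\ref{lem:return}, so that $\log(1/\eta)\le C_rL$. Cut the real line at the points $\pm\frac\eta2(1+\delta)^j$, $j\ge0$. Since $|\varphi(X(t))|\le\rho^{-C}$, the first $C_rL$ cut points enclose all values of the test functionals along the solution.

Each test functional is an affine function of $(x,\lambda)\in\IR^{2n_x}$. The level sets of the nonconstant ones at these cut points form an arrangement of at most $C_rL$ hyperplanes. Such an arrangement has at most $C_rL^{2n_x}$ faces of all dimensions \cite[Chapter 6]{matousek}. Any two points in the closure of one face satisfy \eqref{eq:return}.

Cover $[0,1]$ by $\lceil4R\rceil$ closed windows of length at most $1/(4R)$. For each window and each face, consider the times in the window at which $(x(t),\lambda(t))$ lies in the face. If there are any, let $t_1$ and $t_2$ be their infimum and supremum. Either $t_1=t_2$, or Lemma~\ref{lem:return} applies by continuity of $X$. In both cases,
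\[
\sum_i\int_{t_1}^{t_2}s_i\int_{t_1}^{t_2}\mu_i\le C\rho^{2r}.
\]
These intervals cover $[0,1]$. Their end points define a partition, each member of which lies in one of them. Since $s,\mu\ge0$, this partition has the required property.
\end{pf}

It remains to approximate the solution on each arc. We use geometrically graded meshes, as in $hp$ finite element methods \cite{schwab}.

\begin{thm}[Approximation]\label{thm:approx}
Let Assumption~\ref{asm:system} hold, and let $\eps$ be smaller than a constant that depends only on the problem data. There is a piecewise polynomial $v$, with at most $CL^{2n_x+1}$ pieces of degree at most $CL$, such that $\|v-u_\rho\|_{L^2}\le\eps^4$.
\end{thm}

\begin{pf}
Let $J=[t_1,t_2]$ be an interval given by Theorem~\ref{thm:arcs}. The number $r$ will be fixed at the end, and the constants $C$ do not depend on it.

\textbf{Step (1).} Let $\beta$ be the set of indices with $\int_Js_i\le\int_J\mu_i$. Then $s_i$ for $i\in\beta$, and $\mu_i$ for $i\notin\beta$, have norm at most $C\rho^r$ in $L^1(J)$. Solve the rows $\beta$ of $s=\cC X+\cD\mu$ for $\mu_\beta$, using $\cD_{\beta\beta}\succeq\rho I$. This gives
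\[
\dot X=HX+e_1,\qquad u=\Psi X+e_2,\qquad
\|H\|+\|\Psi\|\le\rho^{-C},\qquad\|e_1\|_{L^1(J)}+\|e_2\|_{L^1(J)}\le\rho^{r-C}.
\]
Here $H=H(\kappa)$, with $\kappa_i=1/\rho$ for $i\in\beta$ and $\kappa_i=0$ otherwise.

Bring $H$ to triangular form by a unitary change of basis, and solve $\dot Y=HY+e_1$ one component at a time. Start each component from zero at $t_1$ if its eigenvalue has nonpositive real part, and from zero at $t_2$ otherwise. All exponential factors then have modulus at most one, and so $\|Y\|_\infty\le\rho^{r-C}$. Taking the real part in the original basis, we may assume that $Y$ is real. The function $\tilde X=X-Y$ solves $\dot{\tilde X}=H\tilde X$ and is bounded by $\rho^{-C}$ on $J$.

\textbf{Step (2).} The function $\tilde X$ is entire. Consider the closed rhombus in the complex plane that has $J$ as a diagonal and whose sides make the angle $\theta$ with $J$. In the triangular basis, integrate each component along the straight segment to a given point of the rhombus, starting from $t_1$ or $t_2$ by the same rule as before. By Lemma~\ref{lem:sector}, the exponential factors along these segments are at most $e^R$. Induction over the components gives $\|\tilde X\|\le\rho^{-C}$ on the rhombus.

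The rhombus contains the disc of radius $\sin\theta\cdot\mathrm{dist}(t,\partial J)$ about each $t\in J$. Set $v=0$ within distance $\rho^r$ of $\partial J$. Divide the rest of $J$ into at most $C_rL$ intervals, each of length at most $\frac12\sin\theta$ times its distance from $\partial J$. On each of them, let $v$ be the Taylor polynomial of $\Psi\tilde X$ of degree $\lceil r\log_2(1/\rho)\rceil$ about the midpoint. By Cauchy's estimates, its error is at most $\rho^{r-C}$.

\textbf{Step (3).} We now have $\|v-u\|_{L^1(J)}\le\rho^{r-C}$ and $\|v-u\|_{L^\infty(J)}\le\rho^{-C}$. Summing over the intervals $J$ gives
\[
\|v-u\|_{L^2}^2\le C_rL^{2n_x}\rho^{r-C}.
\]
Fix $r=C+2$, with $C$ as in this inequality. For small $\eps$, the right side is at most $\rho=\eps^8$.
\end{pf}

\section{Examples}\label{sec:examples}

The examples in this section are analytical. In the first two, we rescale time and add bounds on the variables that are large enough to be inactive, so that $Z$ is bounded.

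\subsection{Example 1 -- Bang-bang control}

The bang-bang test problem of \cite{source,maclin} has $\dot x=x+u$ and $0\le u\le2$ on $[0,2]$, with $x(0)=4$, $x(2)=39.392$ and a linear cost. Since $4e^2<39.392<6e^2-2$, some constant input in $(0,2)$ is feasible. Hence Theorem~\ref{thm:rate} applies, with $n_x=1$.

\subsection{Example 2 -- Infinitely many junctions}

Consider the following problems, each with a given initial state and a free final state:
\begin{align*}
&\text{minimize }\textstyle\int z^2\,dt, && \ddot z=u,\quad|u|\le1 &&\text{\cite{fuller}};\\
&\text{minimize }\textstyle\int(z+\frac12u^2)\,dt, && z^{(3)}=u,\quad z\ge0,\quad z(0)>0 &&\text{\cite{robbins}};\\
&\text{minimize }\textstyle\int\|z\|^2\,dt, && \ddot z=u\in\mathcal T\subset\IR^2 &&\text{\cite{chaos}},
\end{align*}
where $\mathcal T$ is an equilateral triangle centred at the origin. For suitable data their solutions have infinitely many junctions, and in the third problem the switching sequence can be chaotic. No finite set of knots resolves such a solution. Nevertheless, all three problems satisfy Assumptions~\ref{asm:system} and~\ref{asm:slater}, so Theorem~\ref{thm:rate} applies. Corollary~\ref{cor:traj} also applies to the second.

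\subsection{Example 3 -- Prescribed knots}

For $\vartheta\in(0,1)$, let $\dot x=u$, $x(0)=0$, $|u|\le1$ and $|x|\le2$, and minimize
\[
(1-\vartheta)x(1)-\int_0^1x\,dt=\int_0^1(t-\vartheta)u\,dt .
\]
Both assumptions hold. The optimal input is $u^*=-\mathrm{sign}(t-\vartheta)$, and any feasible input has excess cost $\int_0^1|t-\vartheta|\,|u-u^*|\,dt$.

Fix a mesh with $K$ segments and an order $N\ge1$. The middle halves of the segments of length at least $1/(2K)$ have total length at least $1/4$. Suppose that $\vartheta$ lies in one of them. The bounds on the control points give $|\dot u|\le4KN$ on that segment, and so $|u(t)-u(\vartheta)|\le1/2$ for $|t-\vartheta|\le1/(8KN)$. On one side of $\vartheta$ we then have $|u-u^*|\ge1/2$ throughout this range. The excess cost is therefore at least
\[
\frac1{256\,K^2N^2}.
\]
For any prescribed sequence of meshes and orders, the set of $\vartheta$ for which this happens infinitely often has measure at least $1/4$. Thus Theorem~\ref{thm:rate} fails if the knots are chosen independently of the problem.

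\section{Conclusions}\label{sec:conclusions}

We considered controllable linear time-invariant problems with a convex quadratic running cost and a bounded polytope of path constraints. Under the end point and strict feasibility conditions of Assumption~\ref{asm:slater}, the free-knot Bernstein method is exactly feasible and converges at a stretched-exponential rate, whatever the switching structure of the solution. The reason is that the penalized extremals have only polylogarithmically many arcs at any given accuracy.

The rate concerns the global minimum of the NLP. That program is not convex in the knots, and we give no algorithm that finds them efficiently. The constants are not explicit, and we do not claim that the exponent $2n_x+2$ is optimal. Nonlinear dynamics, curved constraints and nonconvex constraints are not covered.

\appendix
\section*{Appendix}
\section{Proof of Equation \eqref{eq:observe}}

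Let $z(p,t)=d_w(p)C_w(pI-H_w)^{-1}X(t)=\sum_{l<n}z_l(t)p^l$. By Equation~\eqref{eq:numerator}, it suffices to bound $|z(\cdot,t)|_\Lambda$. From \eqref{eq:io} and the identity $(pI-H_w)^{-1}H_w=p(pI-H_w)^{-1}-I$, we get
\[
\partial_tz=pz+\phi,\qquad\phi(p,t)=d_w(p)S_w(p)a(t)-d_w(p)b(t).
\]
The matrix $d_wS_w$ is a polynomial of degree at most $n$. By Lemma~\ref{lem:transfer}(i) and Equation~\eqref{eq:norms}, $|d_wS_w|_\Lambda\le C|d_w|_\Lambda$. Since $\|b(t)\|\le\|a(t)\|$,
\[
m_0:=\int_J|\phi(\cdot,t)|_\Lambda\,dt\le C\,|d_w|_\Lambda\int_J\|a\| .
\]

It remains to show that $|z(\cdot,t)|_\Lambda\le Cm_0$ on $J$. This statement is invariant under the rescaling $(p,t)\mapsto(p/\Lambda,\Lambda t)$, so we may take $\Lambda=1$ and $J=[0,1]$. Comparing coefficients gives
\[
\dot z_l=z_{l-1}+\phi_l\quad(l=0,\dots,n),\qquad z_{-1}=z_n=0,\qquad\|\phi_l\|_{L^1}\le m_0 .
\]
For every smooth $\chi$ with compact support in $(0,1)$,
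\[
\int z_{l-1}\chi=-\int z_l\dot\chi-\int\phi_l\chi .
\]
Descending induction from $z_n=0$ shows that $\|\int z_l\chi\|\le C\|\chi\|_{C^n}\,m_0$ for all $l$. Fix one such $\chi\ge0$ with integral one. Then
\[
\|z_l\|_\infty\le\Big\|\int z_l\chi\Big\|+\|\dot z_l\|_{L^1}\le Cm_0+\|z_{l-1}\|_\infty .
\]
Ascending induction from $z_{-1}=0$ gives $\|z_l\|_\infty\le Cm_0$ for all $l$, as required.

\end{document}
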